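# A TWO-POINT CRITERION FOR A CLASS OF BAYES ESTIMATORS TO IMPROVE ON THE MLE OF A BOUNDED NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

A $p$-variate normal mean $\theta$, known to satisfy $\|\theta\|\le m$, is to be estimated under squared error loss, the covariance matrix being the identity. We study a class of orthogonally invariant priors which includes the log-concave densities, the densities proportional to $\exp(-h(\|\theta\|^2))$ with $h$ convex, and the uniform distributions on spheres. For all $(m,p)$, we show that a Bayes estimator from this class dominates the maximum likelihood estimator if and only if its risk is no larger at the centre and on the boundary of the ball. For the uniform prior on the ball the boundary comparison alone decides, as Marchand and Perron (2001) conjectured. For all sufficiently large $p$, the uniform Bayes estimator dominates exactly when $m$ is at most a cutoff $m_U(p)$, and $m_U(p)/p$ tends to a constant $\kappa\approx0.817$. Asymptotically, no orthogonally invariant unimodal prior and no prior with convex $h$ attains a larger constant.

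*AMS subject classifications.* 62C10, 62F10, 62F15, 62F30.

*Key words and phrases.* Bayes estimator, dominance, maximum likelihood, restricted parameter space, unbiased risk estimate, uniform prior.

**1. Introduction.** Let $X\sim N_p(\theta,I_p)$, where $\theta$ belongs to $\Theta(m)=\{\theta:\|\theta\|\le m\}$, and let the loss be $\|\delta-\theta\|^2$. The maximum likelihood estimator $\delta_{\rm mle}$ projects $X$ onto $\Theta(m)$. It is inadmissible, and the question of which priors yield improvements has a long history; see Marchand and Strawderman (2004) for a review. For $p=1$, Casella and Strawderman (1981) obtained a Bayesian improvement when $m\le1$, and Moors (1981) gave improvements by truncation.

Marchand and Perron (2001) treated all dimensions by conditional risk comparisons. They proved that $\delta_{\rm BU}$, the Bayes estimator for the uniform prior on the boundary, dominates $\delta_{\rm mle}$ when $m\le\sqrt p$. Their Corollary 4 concerns prior densities proportional to $\exp(-h(\|\theta\|^2))$ with $h$ convex. It gives dominance if the Bayes estimator shrinks towards the origin, but not too much at $\|x\|=m$. These conditions are sufficient only. For $\delta_U$, the Bayes estimator for the uniform prior on $\Theta(m)$, they conjectured that a comparison of risks on the boundary would be decisive. They attribute the univariate case to Gatsonis, MacGibbon and Strawderman (1987).

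Hartigan (2004) later showed that $\delta_U$ always dominates $X$, a weaker benchmark than $\delta_{\rm mle}$. The work closest to ours is that of Fourdrinier and Marchand (2010). They combined Stein's (1981) unbiased estimate of risk with Karlin's (1968) sign change arguments to obtain necessary and sufficient conditions for uniform priors *on spheres*. In particular, $\delta_{\rm BU}$ dominates $\delta_{\rm mle}$ exactly up to a radius asymptotic to $\sqrt{2p}$. Kortbi and Marchand (2012) applied similar tools to truncated linear estimators. To our knowledge, the conjecture on $\delta_U$ has remained open for $p>1$, and no exact criterion has been given for the priors with convex $h$.

We give one here. Theorem 1 in Section 3 states that, for a class containing all priors with convex $h$, all invariant log-concave priors and the priors on spheres, dominance is equivalent to the two risk inequalities at $\theta=0$ and at $\|\theta\|=m$. It holds for every $(m,p)$ and does not assume shrinkage. We also start from the unbiased estimate of risk, but we work with its partial integrals and need no bound on its number of sign changes.

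Section 4 draws the consequences. Corollary 1 proves the conjecture. Theorem 2 shows that, for large $p$, $\delta_U$ dominates up to a cutoff $m_U(p)\sim\kappa p$ with $\kappa\approx0.817$, whereas the earlier sufficient condition cannot hold beyond about $0.364\,p$. It also shows that $\kappa$ cannot be increased by using another invariant unimodal prior or another convex $h$. Notation and known facts are collected in Section 2, and two technical proofs are deferred to the Appendix.

**2. Definitions and preliminaries.** Write $R=\|X\|$, $r=\|x\|$ and $\lambda=\|\theta\|$, and let $f_\lambda$ be the density of $R$. Equivariant estimators are written $\delta_g(x)=g(r)x/r$, so that $\delta_{\rm mle}$ corresponds to $g_*(r)=r\wedge m$. With $I_\nu$ the modified Bessel function, put
$$\rho=I_{p/2}/I_{p/2-1},\qquad \bar g_\lambda(r)=\lambda\rho(\lambda r),\qquad \bar g=\bar g_m,\qquad \alpha=m-\bar g .$$
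All priors are orthogonally invariant probability measures on $\Theta(m)$. A prior is *unimodal* if it has a density which is nonincreasing in $\|\theta\|$. It *has convex $h$* if its density is proportional to $\exp(-h(\|\theta\|^2))$ for a real convex function $h$ on $(0,m^2)$.

LEMMA 1 [Watson (1983); Marchand and Perron (2001), Lemmas 1–3 and 5, Theorems 4 and 5].

(a) *The function $\rho$ is increasing and concave, with $0\le\rho<1$. The ratio $\rho(t)/t$ decreases from $1/p$, and $\rho'(t)=1-\rho^2(t)-(p-1)\rho(t)/t$.*

(b) *We have $\mathrm E_\theta[\theta'X/R\mid R]=\bar g_\lambda(R)$ and $f_\lambda'(r)/f_\lambda(r)=(p-1)/r-r+\bar g_\lambda(r)$.*

(c) *The Bayes estimator $\delta_\pi$ equals $\delta_{g_\pi}$, where $0\le g_\pi\le\bar g$. For the uniform prior on the sphere of radius $\lambda$, $g_\pi=\bar g_\lambda$. If $d\pi/d\pi'$ is nondecreasing in $\|\theta\|$, then $g_\pi\ge g_{\pi'}$.*

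(d) *If $\pi$ has convex $h$, then $g_\pi(r)/r$ is nonincreasing.*

The covariance inequality behind (c) also gives $g_\pi\le g_{\pi'}$ when $d\pi/d\pi'$ is nonincreasing. Since $0\le\rho'(t)\le\rho(t)/t$, part (a) yields $(p-1)\rho/t\le1-\rho^2\le p\rho/t$. Hence, with $\rho=\rho(mr)$,
$$\frac{(p-1)\rho}{(1+\rho)r}\le\alpha(r)\le\frac{p\rho}{(1+\rho)r}\le\frac p{2r}.\tag{1}$$

Extended as an odd function, $g_\pi(r)=\mathrm E[\theta_1\mid X=re_1]$ is the derivative of $\log\int e^{r\theta_1-\|\theta\|^2/2}\pi(d\theta)$. It is therefore analytic, and its derivatives are the higher posterior cumulants of $\theta_1$. In particular, $g_\pi'$ is the posterior variance.

DEFINITION 1. A prior $\pi$ belongs to the class $\Pi$ if there is an $r_1\ge0$ such that
$$g_\pi(r)>r\ \text{ for }0<r<r_1,\qquad g_\pi(r_1)=r_1,\qquad g_\pi'(r)\le1\ \text{ for }r\ge r_1 .$$

For such a prior, $r_1<m$. The function $r-g_\pi(r)$ is nondecreasing on $(r_1,\infty)$. It is also positive there, because a bounded analytic function cannot equal $r$ on an interval. Finally, $r_1>0$ forces $m^2>p$, because $g_\pi(r)\le\bar g(r)\le m^2r/p$.

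LEMMA 2. *The class $\Pi$ contains the priors with convex $h$ and the uniform priors on spheres. It also contains the priors with a log-concave density, and for these $r_1=0$.*

PROOF. In the first two cases $g_\pi(r)/r$ is nonincreasing, so $g_\pi'(r)\le g_\pi(r)/r$, and we may take $r_1=\inf\{r>0:g_\pi(r)\le r\}$. In the third case the marginal density of $X$ is log-concave [Prékopa (1973)]. Its logarithmic derivative along a ray is $g_\pi(r)-r$, so $g_\pi'\le1$. □

Fix $g=g_\pi$, and let $\Delta(\lambda)=\Delta_\pi(\lambda)$ be the risk of $\delta_{\rm mle}$ minus the risk of $\delta_\pi$. By Lemma 1(b),
$$\Delta(\lambda)=\int_0^\infty C_\lambda f_\lambda,\qquad C_\lambda=(g_*-\bar g_\lambda)^2-(g-\bar g_\lambda)^2 .$$
As observed in Lemma 5 of Marchand and Perron (2001), it follows that
$$g_\pi\le g_{\pi'}\quad\Longrightarrow\quad\Delta_\pi(m)\le\Delta_{\pi'}(m)\ \text{ and }\ \Delta_\pi(0)\ge\Delta_{\pi'}(0).\tag{2}$$
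Next, define
$$w=g_*-g,\qquad K=g_*+g-2r+2(p-1)/r,\qquad D=2w'+wK .$$
Lemma 1(b) gives, for any locally Lipschitz $g$,
$$Df_\lambda=C_\lambda f_\lambda+2(wf_\lambda)' .\tag{3}$$
Thus $\Delta(\lambda)=\int_0^\infty Df_\lambda$, and $D(R)$ is Stein's unbiased estimate of the risk difference. We split $\Delta(m)$ as $S(r)+J(r)$, where
$$S(r)=\int_0^rDf_m=\int_0^rC_mf_m+2w(r)f_m(r),\qquad J(r)=\int_r^\infty Df_m=\int_r^\infty C_mf_m-2w(r)f_m(r).\tag{4}$$

The constant $\kappa$ comes from a univariate problem. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put $\psi(x)=\phi(x)/\Phi(-x)$ and $\omega(x)=\psi(x)-x>0$. For $a\ge0$, define
$$e_0(a)=\mathrm E\,[\min(Z+2a,a)^2]=a^2+(1+3a^2)\Phi(-a)-3a\phi(a),\qquad e_1(a)=\mathrm E\,[\omega(Z+2a)^2].$$
The next lemma is proved in the Appendix.

LEMMA 3. *There is an $a_0\in(1/2,2/3)$ such that $e_0-e_1$ is negative on $[0,a_0)$ and positive on $(a_0,\infty)$. Moreover, $e_0'(a_0)>0$.*

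We set $\kappa=1/(2a_0)$, so that $3/4<\kappa<1$. Numerical quadrature gives $a_0\approx0.612$ and $\kappa\approx0.817$; these two values are not used in any proof.

**3. Dominance results.** Throughout this section, $\pi\in\Pi$ and $g=g_\pi$. Lemmas 4 and 5 examine the points at which $D$ is not positive, first outside the ball and then inside it. Theorem 1 combines them.

LEMMA 4. *If $r>m$ and $D(r)\le0$, then $J(r)\le0$.*

PROOF. On $(m,\infty)$ we have $w=m-g\ge\alpha>0$, and
$$B=D/w=m+g-2r+2(p-1)/r-2g'/w$$
is smooth. Let $r_2=\inf\{u>r:B(u)>0\}$. If $r_2=\infty$, we are done. Otherwise $J(r)\le J(r_2)$ and $B(r_2)=0\le B'(r_2)$. We may therefore assume that $B(r)=0\le B'(r)$. This excludes the point mass at the origin, for which $B'<0$, so $g'>0$ everywhere.

With all functions evaluated at $r$, put
$$V=g'\in(0,1],\qquad\beta=(p-1)/r,\qquad z=V/w,\qquad Q(x)=V-(g''/V)x-x^2 .$$
Differentiation gives $B'=2Q(z)-V-2-2\beta/r$. Our two assumptions thus yield
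$$r-g+z=w/2+\beta,\qquad Q(z)>1 .\tag{5}$$

We first show that $w$ must be small. Define the variance function $\mathcal V$ by $\mathcal V(g(u))=g'(u)$, $u\in\mathbb R$. Pearson's inequality $\mu_2\mu_4\ge\mu_3^2+\mu_2^3$ for central moments gives
$$\mathcal V''=(g'g'''-g''^2)/g'^3\ge-2 .$$
This is a case of a convexity property of exponential families due to Balázs and Seppäläinen (2007). Hence $\mathcal V(g(r)-x)\ge Q(x)$ whenever $g(r)-x$ is in the range of $g$.

Since $Q$ is concave and $Q(z)>1\ge Q(0)$, we have $Q\ge V$ on $[0,z]$. So, as $u$ decreases from $r$, the inequality $g'(u)\ge V$ holds as long as $g(u)\ge g(r)-z$. It follows that $g$ takes the value $g(r)-z$ at some $s\in[r-1/w,r)$, and that $g'(s)\ge Q(z)>1$. As $g'$ is even, this forces $r_1>0$ and $s<r_1$. On the other hand, for $u\in[s,r]$, (5) gives
$$u-g(u)\ge r-g(r)-(1-V)(r-u)\ge r-g(r)-\frac{1-V}w=\frac w2+\beta-\frac1w .$$
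The interval $[s,r]$ meets $(0,r_1)$, where the left side is negative. Therefore
$$w(w/2+\beta)<1,\qquad\text{that is,}\qquad w<\sqrt{\beta^2+2}-\beta .\tag{6}$$

We now bound $J(r)$ directly. Since $r_1>0$, we have $m^2>p$. For $u\ge r$ it follows that $1-\rho^2(mu)<\rho(mu)$, so $\rho(mu)>3/5$, and (1) gives $\alpha(u)\ge3(p-1)/(8u)$. In particular $w\ge3\beta/8$. Then (6) implies $57\beta^2<128$, so $\beta<3/2$. Furthermore,
$$\frac{f_m'(u)}{f_m(u)}=\frac{p-1}u-\alpha(u)-(u-m)\le\frac{5\beta}8-(u-r),\qquad C_m(u)\le\alpha^2(u)\le w^2(r).$$
Let $N(b)=\int_0^\infty e^{by-y^2/2}dy=\Phi(b)/\phi(b)$. From (4) and (6),
$$J(r)\le w(r)f_m(r)\{G(\beta)-2\},\qquad G(\beta)=\big(\sqrt{\beta^2+2}-\beta\big)N(5\beta/8).$$
Both factors of $G$ are log-convex on $[0,\infty)$. Also $G(0)=\sqrt\pi<2$ and $G(3/2)<0.57\times3.3<2$. Hence $G(\beta)<2$ and $J(r)\le0$. □

LEMMA 5. *If $r_1<r\le m$ and $D(r-)\le0$, then $J(r)\le0$ or $S(r)\ge0$.*

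PROOF. Put $w_0=w(r)=r-g(r)>0$. Since $w'(r-)\ge0$, we must have $K(r)\le0$, that is, $w_0\ge2(p-1)/r$.

Suppose first that $w_0\ge\alpha(m)$. By (1), this is automatic when $p\ge2$. In the spirit of Moors (1981), we move $g$ towards $\bar g$ by setting
$$\tilde g(u)=\min\{u-w_0,\bar g(u)\},\qquad u\ge r,$$
and we mark the associated quantities with a tilde. Since $g'\le1$ on $[r,\infty)$, we have $g\le\tilde g\le\bar g$, so $C_m\le\tilde C_m$.

For $u\le m$, Lemma 1(a) gives $u-\bar g(u)\le u\alpha(m)/m\le w_0$. Thus $\tilde w=w_0$ on $[r,m]$, while $\tilde w=m-\tilde g$ is positive and nonincreasing on $[m,\infty)$. In addition, $\tilde K(u)\le2(p-1)/u-w_0\le0$. Hence $\tilde D\le0$ almost everywhere, and (3) and (4) give $J(r)\le\tilde J(r)\le0$.

There remains the case $p=1$, $w_0<\alpha(m)$. On $(0,r_1)$ we have $g_*<g\le\bar g$, so $C_m\ge0$. As $w(r_1)=0$, this gives $S(r_1)\ge0$. On $(r_1,r)$ we have $D=2w'-w^2$ and $w^2(u)=2\int_{r_1}^uww'$. Therefore
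$$S(r)-S(r_1)=2\int_{r_1}^rw'(t)\Big\{f_m(t)-w(t)\int_t^rf_m(u)\,du\Big\}dt .$$
Here $\rho=\tanh$, so $w(t)<\alpha(m)\le2me^{-2m^2}$. Also $f_m'(u)/f_m(u)\le m-u$, so $f_m(u)\le e^{m^2/2}f_m(t)$ for $t\le u\le m$. The expression in braces is thus at least $f_m(t)(1-2m^2e^{-3m^2/2})$, which is positive. Hence $S(r)\ge0$. □

THEOREM 1. *Let $p\ge1$, $m>0$ and $\pi\in\Pi$. Then $\delta_\pi$ dominates $\delta_{\rm mle}$ if and only if*
$$\Delta(0)\ge0\quad\text{and}\quad\Delta(m)\ge0 .$$
*In that case $\Delta(\lambda)>0$ for $0<\lambda<m$. If $r_1=0$, the condition at the origin holds automatically.*

PROOF. Necessity is clear. If $r_1=0$, then $0\le g\le g_*$, and so $\Delta(0)\ge0$. Assume now that both inequalities hold. Write
$$\xi_\lambda(r)=\frac{f_\lambda(r)}{f_0(r)}=e^{-\lambda^2/2}\sum_{k\ge0}c_k(\lambda r)^{2k},$$
where $c_0=1$ and all $c_k>0$, and put $\xi=\xi_m$. Define $J_0(r)=\int_r^\infty Df_0$ and
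$$U(r)=\int_0^\infty D(u)\min\{\xi(u),\xi(r)\}f_0(u)\,du=S(r)+\xi(r)J_0(r).$$
Then $U'=\xi'J_0$, and $U(r)\to\Delta(m)\ge0$ as $r\to\infty$. We claim that $U\ge0$.

Apply (3) with $\lambda=m$ on $(0,r)$ and with $\lambda=0$ on $(r,\infty)$. The boundary terms cancel, leaving
$$U(r)=\int_0^rC_mf_m+\xi(r)\Big\{\Delta(0)-\int_0^rC_0f_0\Big\}.$$
On $(0,r_1)$ we have $g_*<g\le\bar g$, so $C_m\ge0\ge C_0$. Hence $U\ge0$ on $[0,r_1]$.

If the claim were false, $U$ would attain a negative minimum at some finite $r>r_1$. There $J_0(r)=0$, so $S(r)=U(r)<0$ and $J(r)=\Delta(m)-S(r)>0$. We would also have $D(r-)\le0$, since otherwise $J_0$, and with it $U'$, would be positive just to the left of $r$. This contradicts Lemma 4 if $r>m$, and Lemma 5 if $r\le m$. The claim follows.

Fix $0<\lambda<m$ and let $q=\xi_\lambda'/\xi'$. Up to the factor $e^{(m^2-\lambda^2)/2}$, $q(r)$ is the average of $(\lambda/m)^{2k}$, $k\ge1$, with weights proportional to $kc_k(mr)^{2k}$. These weights have a monotone likelihood ratio in $r$. Hence $q$ decreases strictly from $e^{(m^2-\lambda^2)/2}\lambda^2/m^2$ to $0$. We have
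$$\xi_\lambda(u)=\Big(1-\frac{\lambda^2}{m^2}\Big)e^{-\lambda^2/2}+\int_0^\infty\min\{\xi(u),\xi(r)\}\,|q'(r)|\,dr,$$
because the two sides agree at $u=0$ and have the same derivative. Multiplying by $Df_0$ and integrating, we obtain
$$\Delta(\lambda)=\Big(1-\frac{\lambda^2}{m^2}\Big)e^{-\lambda^2/2}\Delta(0)+\int_0^\infty U(r)|q'(r)|\,dr .$$
Finally, $U$ is not identically zero, since $D(r)<0$ for large $r$. Therefore $\Delta(\lambda)>0$. □

EXAMPLE 1. For $\delta_{\rm BU}$ we have $g=\bar g$, so $\Delta(m)>0$. Theorem 1 shows that $\delta_{\rm BU}$ dominates $\delta_{\rm mle}$ exactly when it does no worse at the origin. This recovers a result of Fourdrinier and Marchand (2010), and shows that the condition at the origin cannot be omitted in general.

REMARK 1. Some restriction on the prior is needed. Take $p=1$ and equal masses at $-m$, $0$ and $m$. As $m\to\infty$, the risk of $\delta_\pi$ tends to $0$ at these three points, while that of $\delta_{\rm mle}$ tends to $1/2$, $1$ and $1/2$. Yet the risk of $\delta_\pi$ at $m/2$ is asymptotic to $m^2/4$.

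**4. Bayesian estimators.** Subsection 4.1 applies Theorem 1 to the priors of Lemma 2 and determines the range of dominance of $\delta_U$ in high dimension. Subsection 4.2 compares these results with earlier ones.

4.1. *Bayesian dominance results.* The first corollary follows at once from Lemma 2 and Theorem 1. Part (a) replaces the sufficient conditions in Corollary 4 of Marchand and Perron (2001) by necessary and sufficient ones. Part (b) contains their conjecture.

COROLLARY 1. *Let $p\ge1$ and $m>0$.*

(a) *If $\pi$ has convex $h$, then $\delta_\pi$ dominates $\delta_{\rm mle}$ if and only if $\Delta(0)\ge0$ and $\Delta(m)\ge0$.*

(b) *If $\pi$ has a log-concave density, or if it has convex $h$ and $g_\pi(r)\le r$ for all $r>0$, then $\delta_\pi$ dominates $\delta_{\rm mle}$ if and only if $\Delta(m)\ge0$. In particular, $\delta_U$ dominates $\delta_{\rm mle}$ if and only if*
$$H(m,p):=\int_0^\infty\{(g_*-\bar g)^2-(\bar g-g_U)^2\}f_m\ge0,$$
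*where $g_U$ is the function $g_\pi$ for the uniform prior on $\Theta(m)$.*

COROLLARY 2. *For any $(m,p)$, some unimodal prior yields a Bayes estimator dominating $\delta_{\rm mle}$ if and only if $H(m,p)\ge0$.*

PROOF. If $\pi$ is unimodal, then $g_\pi\le g_U$ by Lemma 1(c), so $\Delta_\pi(m)\le H(m,p)$ by (2). The converse is Corollary 1(b). □

It remains to find the sign of $H$. Put $\varepsilon=m^{-4}$. Let $\pi^+$ and $\pi^-$ have densities proportional to $e^{\varepsilon\|\theta\|^2/2}$ on $\{m/2\le\|\theta\|\le m\}$ and on $\{\|\theta\|\le m/2\}$, respectively. The following lemma is proved in the Appendix.

LEMMA 6. *The following statements hold along any sequence of pairs $(m,p)$.*

(a) *If $p\to\infty$ and $m/p\to0$, then eventually $H(m,p)>0$.*

(b) *If $m\to\infty$ and $p/(2m)\to a\in[0,\infty)$, then $H(m,p)\to e_0(a)-e_1(a)$ and $\limsup\Delta_{\pi^+}(m)\le e_0(a)-e_1(a)$.*

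(c) *The function $H$ is differentiable in $m$. If $a>0$ in* (b), *then $\limsup m\,\partial H/\partial m\le-ae_0'(a)$.*

THEOREM 2. (a) *For every sufficiently large $p$, there is a number $m_U(p)$ such that $\delta_U$ dominates $\delta_{\rm mle}$ if and only if $m\le m_U(p)$. Moreover, $m_U(p)/p\to\kappa$ as $p\to\infty$.*

(b) *For each $c>\kappa$ there is an $M$ with the following property. If $p\ge1$ and $m\ge\max(cp,M)$, then no unimodal prior and no prior with convex $h$ yields a Bayes estimator dominating $\delta_{\rm mle}$.*

PROOF. (a) Fix $0<c_1<\kappa<c_2$. Consider sequences with $p\to\infty$ along which $m/p$ converges in $[0,\infty]$. Lemmas 3 and 6 then show that, for all large $p$, $H>0$ for $m\le c_1p$ and $H<0$ for $m\ge c_2p$. Thus $H(\cdot,p)$ has a zero, and all its zeros are of the form $(\kappa+o(1))p$. Since $e_0'(a_0)>0$, Lemma 6(c) shows that, for all large $p$, $\partial H/\partial m<0$ at every zero. The zero is therefore unique, and Corollary 1(b) gives the result.

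(b) Suppose the statement is false. Then there are dominating priors $\pi$ along a sequence with $m\to\infty$ and $p/(2m)\to a<a_0$. Since $H\to e_0(a)-e_1(a)<0$, Corollary 2 excludes unimodal priors. So let $\pi$ have convex $h$, with right derivative $h'$.

If $h'(m^2/4)\ge-\varepsilon/2$, then $h(s)+\varepsilon s/2$ is nondecreasing for $s\ge m^2/4$. Hence $d\pi^+/d\pi$ is nondecreasing in $\|\theta\|$, and $g_\pi\le g_{\pi^+}$. By (2) and Lemma 6(b), $\Delta_\pi(m)<0$ eventually.

If $h'(m^2/4)<-\varepsilon/2$, then $d\pi^-/d\pi$ is nonincreasing in $\|\theta\|$, and $g_\pi\ge g_{\pi^-}$. Now
$$\delta_{\pi^-}(x)=\mathrm E\big[W\bigm|\|W\|\le m/2\big],\qquad W\sim N_p\Big(\frac x{1-\varepsilon},\frac{I_p}{1-\varepsilon}\Big).$$
Since $p=O(m)$, Gaussian concentration provides a $b>0$ such that, eventually, $\mathrm P_0(R>m/4)\le e^{-bm^2}$ and $\mathrm P(\|W\|>m/2)\le e^{-bm^2}$ for all $\|x\|\le m/4$. By the Cauchy–Schwarz inequality, $g_{\pi^-}(r)\ge r/(1-\varepsilon)-2e^{-bm^2/2}$ for $r\le m/4$. The risk of $\delta_\pi$ at the origin is therefore at least
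$$p(1-\varepsilon)^{-2}-O(m^2e^{-bm^2/2}),$$
which eventually exceeds $p$. The risk of $\delta_{\rm mle}$ at the origin is below $p$, so $\Delta_\pi(0)<0$. Both cases contradict dominance. □

4.2. *Examples and further comments.*

EXAMPLE 2. For $\delta_U$ and $p=5$, the sufficient condition of Marchand and Perron (2001) reads $m\le2.2003$, while their numerical evaluation of the risk functions indicates dominance up to $m\approx3.075$. Corollary 1(b) reduces such an evaluation, for each $m$, to the sign of one integral.

The gap widens with $p$. Their condition requires
$$m-g_U(m)\le2m\{1-\mathrm E[\bar g(R)/R\mid R\le m]\},$$
with the expectation taken at $\lambda=m$. When $m\to\infty$ and $p/(2m)\to a$, the limits (A.3) below turn this into $\psi(a)\le2\{2a-\psi(a)\}$. Numerically, this means $a\ge1.37$, or $m/p$ at most about $0.364$. The true limiting ratio $\kappa$ is more than twice as large.

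EXAMPLE 3. Consider the densities proportional to $e^{b\|\theta\|^2/2}$, $b\in\mathbb R$. They have convex $h$, and $g_\pi$ increases with $b$. By (2) and Corollary 1(a), the values of $b$ giving dominance form an interval, possibly empty or unbounded. For $m>\sqrt p$, Marchand and Perron (2001) proposed the member $\delta_E$ with $g_\pi'(0)=1$, for which $b>0$ and $g_U\le g_\pi\le r$. By (2) and Corollary 1(b), $\delta_E$ dominates $\delta_{\rm mle}$ whenever $\delta_U$ does. By Theorem 2(b), it has the same limiting ratio $\kappa$.

REMARK 2. Theorem 1 and Corollaries 1 and 2 hold in every dimension. That $\{m:H(m,p)\ge0\}$ is an interval has been proved only for large $p$, with no explicit bound on how large. Also, Theorem 2(b) concerns the two stated families only, and does not rule out improvements from other priors.

## APPENDIX

PROOF OF LEMMA 3. We have $\omega'=\psi\omega-1=\omega^2+x\omega-1$. This is negative, since $1-\psi\omega$ is the variance of a truncated normal distribution. Hence $e_1$ is decreasing. Also,
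$$e_0'(a)=2a+6a\Phi(-a)-4\phi(a),\qquad e_0''(a)=2+6\Phi(-a)-2a\phi(a)>0,$$
and $e_0'(1/2)>0.5$. Thus $e_0'>0$, and $e_0-e_1$ is strictly increasing, on $[1/2,\infty)$.

Let $\mu=\mathrm E\,\omega(Z+2a)$. Stein's identity and the formula for $\omega'$ give $e_1=1-2a\mu$. Since $\mu^2\le e_1$, we get $\mu\le\sqrt{1+a^2}-a$, and so
$$e_1(a)\ge\big(\sqrt{1+a^2}-a\big)^2\ge e^{-2a}\ge(2-2a)/e .$$
The last bound is linear in $a$, and exceeds both $e_0(0)=1/2$ and $e_0(1/2)<0.27$ at the respective points. As $e_0$ is convex, $e_0<e_1$ on $[0,1/2]$.

Finally, $\omega$ is convex [Sampford (1953)], so $e_1(2/3)\le1-\frac43\omega(4/3)<0.39<e_0(2/3)$. □

PROOF OF LEMMA 6. Write $g=g_U$, $A=g_*-\bar g$ and $v=\bar g-g$. Evaluate $\rho$ and $\rho'$ at $mr$. Let $\mathbf Z\sim N_p(0,I_p)$ and $R=\|me_1+\mathbf Z\|$, so that $H=\mathrm E[A^2(R)-v^2(R)]$.

Put $F=\mathrm P(\|re_1+\mathbf Z\|\le m)$ and $\eta=\partial_mF/F$. Then $g=r+\partial_r\log F$. The function $\partial_mF$ is the integral of the $N_p(re_1,I_p)$ density over the boundary of $\Theta(m)$. Hence $\partial_r\log\partial_mF=\bar g-r$, and the divergence theorem gives $\partial_rF=-\rho\,\partial_mF$. Consequently,
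$$r-g=\rho\eta,\qquad\partial_mg=\partial_r\eta=\eta v,\qquad g'=1-\eta(m\rho'+\rho v).\tag{A.1}$$
Since $g'>0$, we have $v(v+r-\bar g)=\rho\eta v<1$. Together with $r-\bar g(r)\le\alpha(m)$ for $r\le m$, this yields
$$0\le v\le1+(m-r)_+,\qquad-(m-r)_+\le A\le\alpha(m)\le\frac p{2m}.\tag{A.2}$$
Note also that $(m-R)_+\le|Z_1|$.

(a) Here $\mathrm P(R>m)\to1$ and $R/p\to0$ in probability. Passing to subsequences, we may assume that $m$ is bounded or tends to infinity.

If $m$ is bounded, then $\rho(mR)\le mR/p\to0$. Since $v\le m\rho$, and $A=m(1-\rho)$ for $r>m$, we get $\liminf H/m^2\ge1$.

If $m\to\infty$, then $\mathrm Ev^2\le4$ by (A.2). From $1-\rho\ge(p-1)\rho/(2mr)$ we obtain $1/\alpha(R)\le2R/(p-1)+1/m\to0$. Hence $\mathrm EA^2\to\infty$.

(b) We have $\|\mathbf Z\|^2/m\to2a$ in probability. If $r-m\to y$, it follows that $\|re_1+\mathbf Z\|-m-Z_1\to y+a$ in probability. In particular, $R-m-Z_1\to a$. By (1), $\rho\to1$ and $\alpha(r)\to a$. Moreover,
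$$r-g(r)=-\mathrm E\big[Z_1\bigm|\|re_1+\mathbf Z\|\le m\big]\longrightarrow-\mathrm E[Z\mid Z\le-y-a].$$
Thus, locally uniformly in $y$,
$$r-g(r)\to\psi(y+a),\qquad A(r)\to(y\wedge0)+a,\qquad v(r)\to\omega(y+a).\tag{A.3}$$
By (A.2) and dominated convergence, $\mathrm EA^2\to e_0(a)$ and $\mathrm Ev^2\to e_1(a)$.

For $\pi^+$, the conditional expectation above acquires the weight $e^{\varepsilon\|\theta\|^2/2}1\{\|\theta\|\ge m/2\}$, where $\theta=re_1+\mathbf Z$. On $\{\|\theta\|\le m\}$ this weight is bounded, and it differs from $1$ by a quantity tending to $0$ in probability. So (A.3) holds for $g_{\pi^+}$ too, and Fatou's lemma gives the second assertion.

(c) We have $\partial R/\partial m=(m+Z_1)/R$, whose conditional mean given $R$ is $\rho(mR)$. Differentiation under the expectation is justified by (A.1) and $\rho\eta\le r$. With $\mathcal D=\partial_m+\rho\,\partial_r$, it gives
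$$m\,\partial H/\partial m=2\mathrm E[A\cdot m\mathcal DA-v\cdot m\mathcal Dv].$$
Put $k=m^2(r+m\rho)\rho'$. By (A.1),
$$m\mathcal DA=\alpha1\{r>m\}-k,\qquad m\mathcal Dv=k-m(1-\rho^2)\eta v+m^2\rho\rho'\eta .$$

Since $a>0$, we have $p\to\infty$. By (1), $1-\rho(t)\sim p/(2t)$ whenever $t/p\to\infty$. As $\rho$ is concave, $\rho'(t)$ lies between the difference quotients over $[t,(1+\gamma)t]$ and $[(1-\gamma)t,t]$, for any $\gamma\in(0,1)$. It follows that $\rho'(t)\sim p/(2t^2)$. Hence, when $r-m\to y$,
$$k\to2a,\qquad m(1-\rho^2)\to2a,\qquad m^2\rho'\to0,\qquad\eta\to\psi(y+a).$$

For domination, concavity and (1) give $\rho'(t)\le2p/t^2$ for all $t$. Recall that $\rho\eta v<1$ and $\rho\eta\le r$. Then
$$k\le\frac{2p(r+m)}{r^2},\qquad m(1-\rho^2)\eta v\le\frac pr,\qquad m^2\rho\rho'\eta\le\frac{2p}r .$$
These are uniformly bounded for $r\ge m/2$. For $r<m/2$, all terms are bounded by a power of $m$, since $\rho'\le1$ and $\eta\le r/\rho\le m/\{2\rho(m^2/2)\}$. This region contributes nothing in the limit, because $\mathrm P(R<m/2)\le\Phi(-m/2)$. Therefore
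$$m\frac{\partial H}{\partial m}\to2\mathrm E\big[\min(Z+2a,a)\,(a1\{Z>-a\}-2a)\big]-4a\,\mathrm E\big[\{\omega(1-\psi\omega)\}(Z+2a)\big].$$
The first term equals $-ae_0'(a)$. The expectation in the second is positive, since $\omega>0$ and $\psi\omega<1$. □
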